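# A Sharp Gain Threshold for the Improved Swing Equation with Integral Control Near Nominal Frequency

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a generator described by the improved swing equation, regulated by the integral of its passive output, and connected to an infinite bus. Every rotor oscillation pushes the operating point of this loop forward, so pole slipping can sustain itself without any disturbance. We determine the gain at which this becomes possible near nominal frequency. If the reset time of the controller exceeds half a period of the grid, then every solution that stays in an explicit frequency band converges, whatever the inertia and the line strength. We also give a set of initial states whose solutions stay in that band. If the reset time is at most half a period, then every band contains a solution that slips forever, for a sufficiently strong line and a suitably chosen inertia. Without a band restriction, every positive gain admits such a solution for some line and inertia.

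## I. Introduction

Small power networks rely on local controllers to restore their frequency, and a unit that runs in isolation may later be tied to a large grid. It is therefore important to know whether a regulator designed for the first situation remains safe in the second.

For the conventional swing equation the answer is known. Decentralized integral control is globally convergent on lossless networks at every gain [1], [2], although it is sensitive to measurement bias [3]. The accuracy of this model has been questioned [4], [5], and the *improved swing equation* of [4] retains the rotor speed in the conversion between torque and power. In [6] this equation was shown to be incrementally passive with output $(\omega-\omega^*)/\omega$, and the integral of this output was used to regulate a generator feeding a constant load. The infinite bus was treated there separately, without the controller. The closest later result is [7], which proves local convergence on networks when these integrators are coupled by consensus. Almost global results for detailed machine models on an infinite bus [8], [9] do not include this controller, and the recent passivity analysis [10] integrates the speed error itself.

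In this paper we join the two scenarios of [6] and ask for which gains its controller can be left on when the machine is tied to an infinite bus. Near nominal frequency, and in the worst case over inertia and line strength, the answer is

$$k<\frac{D_d\,\omega^{*3}}{\pi},$$

where $k$ is the gain and $D_d$ the damping coefficient. To our knowledge this question has not been considered before. The energy functions of [6], [7] do not settle it, because they can increase when the line is strong. We compare instead the speeds at mirror-image angles within one swing.

Section II presents the closed loop. Section III proves convergence below the threshold and estimates the region of attraction. Section IV constructs slipping solutions and shows that the threshold is sharp. Section V evaluates the bounds on an example.

## II. The Controlled Generator on an Infinite Bus

### A. Model

The closed loop is

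$$
\begin{aligned}
\dot\delta&=\omega-\omega^*,\\
J\omega\dot\omega+D_d\,\omega(\omega-\omega^*)&=P_m-\xi-\gamma\sin\delta,\\
\dot\xi&=k\,\frac{\omega-\omega^*}{\omega}.
\end{aligned}\tag{1}
$$

Here $\delta\in\mathbb R$ is the angle relative to the bus, $\omega>0$ the rotor speed, and $\xi$ the controller state. The nominal speed $\omega^*$, inertia $J$, damping $D_d$, line strength $\gamma$ and gain $k$ are positive, and the power $P_m$ is constant. The controller of [6] has $k=1$.

We take $\omega^*t$ as the new time and set

$$
w=\frac{\omega}{\omega^*},\quad v=w-1,\quad p=\frac{P_m-\xi}{D_d\omega^{*2}},\quad
m=\frac{J\omega^*}{D_d},\quad g=\frac{\gamma}{D_d\omega^{*2}},\quad \kappa=\frac{k}{D_d\omega^{*3}}.
$$

Then (1) becomes

$$
\dot\delta=v,\qquad mw\dot v=p-g\sin\delta-wv,\qquad \dot p=-\kappa\frac vw. \tag{2}
$$

The equilibria form the curve $v=0$, $p=g\sin\delta$. A solution *converges* if it tends to one equilibrium. It is *running* if $v$ and $p$ are periodic and $\delta$ gains a positive multiple of $2\pi$ in each period.

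Near $\omega^*$, the damping and the integrator act as a PI controller with reset time $T_I=D_d\omega^{*2}/k$. Thus $\pi\kappa<1$ means $T_I>\pi/\omega^*$, which is half a period of the grid.

### B. Drift of the Operating Point

Define

$$
z=\delta+\frac p\kappa,\qquad h(v)=\frac{v^2}2+\frac{v^3}3,\qquad T=mh(v),\qquad
H=T+\frac{p^2}{2\kappa}+g(1-\cos\delta).
$$

Since $h'(v)=wv$, the function $T$ increases with $|v|$ on each side of zero, and $H\ge0$. Along (2),

$$\dot z=\frac{v^2}{w}\ge 0,\tag{3}$$

$$\dot T=(p-wv-g\sin\delta)\,\dot\delta,\tag{4}$$

$$\dot H=(p-w^2)\,\dot z.\tag{5}$$

The control $p=\kappa(z-\delta)$ is a spring anchored at $z$. By (3), the anchor advances whenever the rotor swings, in either direction.

**Lemma 1.** *Let a solution of (2) satisfy $|v|\le\eta<1$ for all $t\ge0$. If it does not converge, then $z\to\infty$, $\delta\to\infty$, and $v$ vanishes at arbitrarily large times.*

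*Proof.* Integrating the second equation of (2) shows that $\int_t^{t+1}p$ is bounded. Since $\dot p$ is bounded, so is $p$, and hence so are $\dot v$ and $\ddot v$.

Suppose that $z$ has a finite limit $z_\infty$. Then $\delta$ is bounded, and $v\in L^2$ by (3). Barbalat's lemma gives $v\to0$ and then $\dot v\to0$. Hence $\kappa(z_\infty-\delta)-g\sin\delta\to0$. This function of $\delta$ has isolated zeros, so the solution converges.

Otherwise $z\to\infty$, and $\delta=z-p/\kappa\to\infty$. If $v$ eventually had a constant sign, then $p$ would be monotone and bounded. This would give $v\in L^1$, contradicting $\delta\to\infty$. ∎

## III. Convergence Below the Threshold

Throughout this section $\eta>0$ satisfies

$$\pi\kappa\le1-8\eta.\tag{6}$$

In particular $\eta<1/8$. Put $\mu=\eta(1+\eta)$ and $\ell=\eta/(1-\eta)<1/7$. In the band $|v|\le\eta$ we have $|wv|\le\mu$ and $|v|/w\le\ell$.

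### A. Swings

A point with $v=\dot v=0$ is an equilibrium, so the zeros of $v$ along a nonconstant solution are simple. We call them *turning points*, and *right turning points* if $\dot v<0$. A *swing* is the motion between two consecutive turning points.

During a swing, $\delta$ crosses an interval $[L,R]$ monotonically, either forward or backward. We regard $v,p,z,T$ as functions of $\delta$, so that $T(L)=T(R)=0$. Let

$$\zeta=\frac{|v|}{w}=\Big|\frac{dz}{d\delta}\Big|.$$

Within one swing, $\zeta$ is an increasing function of $T$. Integrating (4) over a subinterval $[c-y,c+y]$ gives

$$
T(c+y)-T(c-y)=\int_{c-y}^{c+y}(p-wv)\,d\delta-2g\sin c\,\sin y.\tag{7}
$$

When $c\in\pi\mathbb Z$, the line strength drops out of this identity.

The next two lemmas distinguish swings by the value of $p$ at their right end. If this value is small, the swing loses energy.

**Lemma 2.** *Assume (6). Consider a swing with $|v|\le\eta$ and $p(R)\le\mu$, during which $z$ increases by $Z$. Then $H$ decreases over the swing by at least $8\eta^2Z$.*

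*Proof.* By (5) and $w^2\ge(1-\eta)^2$, it suffices to prove

$$\int p\,dz\le(1-2\eta-7\eta^2)Z.\tag{8}$$

Extend $\zeta$ by zero outside $[L,R]$, extend $z$ continuously by constants, and put $p=\kappa(z-\delta)$ on all of $\mathbb R$. The slope of $p$ then lies between $-\kappa(1+\ell)$ and $-\kappa(1-\ell)$.

Let $b$ be the largest multiple of $\pi$ with $p(b)>3\eta$, and let $b'$ be the smallest with $p(b')<-3\eta$. The slope bounds and (6) give

$$
p(b)\le3\eta+\pi\kappa(1+\ell)\le1-4\eta,\qquad
\kappa(b'-b)\le2\pi\kappa+\frac{6\eta}{1-\ell}\le2-9\eta.\tag{9}
$$

Consequently

$$\sigma:=\kappa(b'-b)\ell\le2\eta-7\eta^2,\qquad \mu+\sigma<3\eta.\tag{10}$$

Since $p(R)\le\mu<p(b)$, we have $b<R$. If $b\le L$, then $p\le p(b)$ on the swing, and (8) follows from (9). We therefore assume $L<b<R$.

Define

$$S_c(y)=\int_0^y\big[\zeta(c+s)-\zeta(c-s)\big]\,ds.$$

Then

$$p(c+y)+p(c-y)=2p(c)\pm\kappa S_c(y),\tag{11}$$

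with the upper sign for a forward swing. The derivative $\partial_cS_c(y)=\zeta(c+y)+\zeta(c-y)-2\zeta(c)$ lies in $[-2\ell,2\ell]$. Hence

$$\kappa|S_b(y)-S_{b'}(y)|\le2\sigma.\tag{12}$$

Let $[0,Y)$ be the maximal interval on which

$$p(b+y)+p(b-y)>2\mu,\qquad p(b'+y)+p(b'-y)<-2\mu.\tag{13}$$

Both inequalities hold at $y=0$, so $Y>0$. We claim that

$$\zeta(b+y)\ge\zeta(b-y),\qquad\zeta(b'+y)\le\zeta(b'-y)\qquad(0\le y<Y).\tag{14}$$

For $0<y\le\min\{Y,b-L,R-b\}$, relations (7) and (13) give $T(b+y)>T(b-y)\ge0$. Since $T(R)=0$, this minimum is smaller than $R-b$. The first inequality of (14) thus holds for $y\le\min\{Y,b-L\}$, and for $y>b-L$ its right side is zero. The second inequality is trivial if $b'\ge R$. Otherwise $L<b'<R$, and it follows in the same way from $T(L)=0$.

By (14), $S_b\ge0\ge S_{b'}$ on $[0,Y)$. So (12) gives

$$\kappa|S_b(y)|\le2\sigma,\qquad\kappa|S_{b'}(y)|\le2\sigma.\tag{15}$$

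If $Y$ were finite, then (10), (11) and (15) would give the strict inequalities (13) at $y=Y$, contradicting maximality. Hence $Y=\infty$.

The first inequality of (14) now yields $\int_L^R(\delta-b)\zeta\,d\delta\ge0$. Let $\bar z=(z(L)+z(R))/2$. Taking $c=b$ and $y$ large in (11), and using (15), we obtain $\kappa(\bar z-b)\le p(b)+\sigma$. Therefore

$$
\int p\,dz=\kappa(\bar z-b)Z-\kappa\int_L^R(\delta-b)\zeta\,d\delta\le(p(b)+\sigma)Z.
$$

Together with (9) and (10), this proves (8). ∎

If $p$ is large at a right turning point, the energy may grow, but the rotor is trapped.

**Lemma 3.** *Assume (6), and let $|v|\le\eta$ on $[t_0,t_1]$. Suppose that $t_0$ is a right turning point with $\delta(t_0)=R$ and $p(t_0)>\mu$. Then $\delta\le R$ and $T\le g(1-\cos R)$ on $[t_0,t_1]$.*

*Proof.* Since $\dot v(t_0)<0$, we have $g\sin R>p(t_0)>0$. After a shift by a multiple of $2\pi$ we may assume $0<R<\pi$. As $z$ is nondecreasing, $p>\mu\ge wv$ whenever $t\geq t_0$ and $\delta\le R$.

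On the backward swing from $R$, equation (4) gives $T<g(\cos\delta-\cos R)$ for $\delta<R$. This proves the bound on that swing and shows that $\delta>-R$ there.

Suppose that this swing ends at $L$, and that the next forward swing reaches an angle $c\in(L,R]$ by time $t_1$. Put $b=\min\{0,(L+c)/2\}$. Then $-\pi<b\le0$ and $c-b<\pi$. On each of the two passages over $[L,c]$ we have

$$\int_L^c(\delta-b)\zeta\,d\delta\ge0.\tag{16}$$

This is clear if $b\le L$. Otherwise, for $0\le y\le b-L$ we have $b+y\le c$ and $\sin b\sin y\le0$. So (7) gives $\zeta(b+y)\ge\zeta(b-y)$, and (16) follows.

Consider $G=H-\frac12\kappa(z-c)^2$. By (5),

$$\dot G=\big[\kappa(c-\delta)-w^2\big]\dot z,$$

and $G=T+g(1-\cos c)$ whenever $\delta=c$. Let $Z>0$ be the increase of $z$ between the backward and the forward visit to $c$. Using (16), we find

$$
T_{\rm forward}(c)-T_{\rm backward}(c)=\int\big[\kappa(c-\delta)-w^2\big]dz\le\big[\pi\kappa-(1-\eta)^2\big]Z<0.\tag{17}
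$$

The forward swing therefore obeys the same bound on $T$. It cannot reach $R$, because $T_{\rm backward}(R)=0$. If it ends, it does so at a right turning point $R_1\in(-R,R)$ with $p>\mu$. As before $\sin R_1>0$, so $0<R_1<R$. Induction over the finitely many turning points in $[t_0,t_1]$ completes the proof. ∎

### B. Convergence

**Theorem 1.** *Assume (6), and let $m,g>0$ be arbitrary. Then every solution of (2) with $|v|\le\eta$ for all $t\ge0$ converges.*

*Proof.* Suppose that such a solution does not converge. By Lemma 1 it has infinitely many swings, and $z,\delta\to\infty$. By Lemma 3, every right turning point must then have $p\le\mu$. So Lemma 2 applies to every swing, and $H+8\eta^2z$ is nonincreasing along the sequence of turning points. Since $H\ge0$, this contradicts $z\to\infty$. ∎

**Remark 1.** Inequality (17) shows where the constant comes from. Averaged over the advance of the anchor, a trapped rotor lies at most $\pi$ behind the angle it has to regain. Per unit of advance, the controller thus supplies at most $\pi\kappa$, while the damping removes $w^2\approx1$.

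### C. Region of Attraction

The band hypothesis can be guaranteed from the initial state.

**Theorem 2.** *Assume (6). Every solution of (2) that starts in*

$$\Omega=\Big\{(\delta,v,p):\ v>-1,\ \ H\le\tfrac12m\eta^2(1-3\eta)\Big\}$$

*exists for all $t\ge0$, satisfies $|v|<\eta$, and converges.*

*Proof.* Let $H_0$ be the initial value of $H$. Since $1-3\eta<(1-\eta)^2(1-\frac23\eta)$, we have

$$\frac{H_0}{(1-\eta)^2}<mh(-\eta)<mh(\eta).\tag{18}$$

In particular $|v(0)|<\eta$. The solution can be continued as long as $|v|\le\eta$, because $\dot\delta$ and $\dot p$ are then bounded. Suppose that $|v|$ first equals $\eta$ at time $t_1$, and restrict attention to $[0,t_1]$.

Let $Q=\max\{p,0\}^2/(2\kappa)$, so that $0\le Q\le H$. From (5) and $\dot z=-v\dot p/\kappa$ we get $\dot H\le\eta|\dot Q|$. If $v$ does not change sign on $[s,t]$, then $Q$ is monotone there. Hence $H(t)-H(s)\le\eta\max\{H(s),H(t)\}$, which gives

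$$H(t)\le\frac{H(s)}{1-\eta}.\tag{19}$$

Let $t_0$ be the first right turning point with $p>\mu$, or $t_0=t_1$ if there is none. By (19) and Lemma 2, $H\le H_0/(1-\eta)$ at every turning point before $t_0$. One more use of (19) gives $H\le H_0/(1-\eta)^2$ on $[0,t_0]$. If $t_0<t_1$, Lemma 3 gives $T\le H(t_0)$ on $[t_0,t_1]$.

In both cases $T(t_1)\le H_0/(1-\eta)^2$, which contradicts (18). The solution therefore stays in the band, and Theorem 1 applies. ∎

**Remark 2.** If $4\gamma\le J\omega^{*3}\eta^2(1-3\eta)$, then $\Omega$ contains the whole line $v=p=0$. An isolated machine in steady state can then be connected to the bus at any phase angle, and it converges.

### D. Comparison with the Conventional Model

Combining the energy functions of [6] leads to

$$U=\tfrac12mv^2+\frac{p^2}{2\kappa}+g(1-\cos\delta),\qquad \dot U=-v^2\Big(1-\frac{g\sin\delta}{w}\Big).$$

This function is nonincreasing throughout the band only if $g\le1-\eta$. That is essentially the hypothesis $\gamma<D_d\omega^{*2}$ of [6, Theorem 3]. Theorems 1 and 2 need no such hypothesis.

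The conventional loop is obtained by replacing $w$ with $1$ in (2). Then $z$ is constant and $\dot U=-v^2$, so all solutions converge at every gain. This is the argument of [1] and [2, Theorem 2]. The conventional model thus has no threshold.

## IV. Perpetual Pole Slipping

### A. The Limit of a Strong Line

Let $m=g/\varepsilon$ with $0<\varepsilon<1/12$, and let $g\to\infty$. We follow the motion near the separatrix by a map, in the manner of the separatrix map of [11].

Call the odd multiples of $\pi$ *barriers* and the intervals between them *cells*. Let $E=T-g(1+\cos\delta)$. Where $v\ne0$,

$$
\frac{dE}{d\delta}=p-wv,\qquad\frac{dp}{d\delta}=-\frac\kappa w,\qquad
h(v)=\varepsilon(1+\cos\delta)+\frac{\varepsilon E}{g}.\tag{20}
$$

Since $h(-1)=h(\frac12)=\frac16$, the equation $h(v)=\varepsilon(1+\cos\delta)$ has two solutions $-1<v_-(\delta)\le0\le v_+(\delta)<\frac12$. Both are even in $\delta$. With $w_\pm=1+v_\pm$, put

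$$
\tau_\pm=\int_{-\pi}^{\pi}\frac{d\delta}{w_\pm},\qquad
\beta_\pm=\int_{-\pi}^{\pi}w_\pm|v_\pm|\,d\delta,\qquad
\alpha=\tau_--\tau_+,\qquad\beta=\beta_++\beta_-.
$$

As $\varepsilon$ increases from $0$ to $1/12$, $\tau_+$ decreases strictly from $2\pi$ and stays above $4\pi/3$. At the same time $\tau_-$ increases strictly from $2\pi$ to infinity, because $w_-\sim|\delta|/\sqrt{12}$ near $\delta=0$ when $\varepsilon=1/12$. The ratio $\tau_-/\tau_+$ therefore takes each value in $(1,\infty)$ exactly once.

The bounds $w_+v_+\le\frac34$ and $w_-|v_-|\le\frac14$ give $\beta\le2\pi$. Moreover $|v_-|>v_+$ inside a cell, since $h(-u)<h(u)$ for $u>0$. Hence

$$
\alpha-\beta=\int_{-\pi}^{\pi}\Big[v_-^2\Big(1+\frac1{w_-}\Big)-v_+^2\Big(1+\frac1{w_+}\Big)\Big]d\delta>0.\tag{21}
$$

Now integrate the first two equations of (20) across a cell with $v=v_\pm$. By evenness, the mean of $p$ over the cell is the average of its end values. A forward and a backward crossing thus give the maps

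$$
\begin{aligned}
F(E,p)&=\big(E+2\pi p-\pi\kappa\tau_+-\beta_+,\ \ p-\kappa\tau_+\big),\\
B(E,p)&=\big(E-2\pi p-\pi\kappa\tau_--\beta_-,\ \ p+\kappa\tau_-\big).
\end{aligned}
$$

Whatever the value of $p$, applying $B$ and then $F$ adds $\rho$ to $E$, while applying $F$ and then $B$ subtracts $\lambda$, where

$$\rho=\pi\kappa\alpha-\beta,\qquad\lambda=\pi\kappa\alpha+\beta.\tag{22}$$

An *itinerary* starts at the barrier $-\pi$ from a pair $(E_0,p_0)$ with $E_0>0$, and its first step is $F$. Step $i$ produces $(E_i,p_i)$. If $E_i>0$, the barrier reached is passed and the same map is used again. If $E_i<0$, the rotor is reflected and the other map is used.

An itinerary of $j$ steps is *closed* if all $E_i\ne0$, if $(E_j,p_j)=(E_0,p_0)$, and if its last step makes the first passage of a barrier $-\pi+2\pi N$ with $N\ge1$.

**Lemma 4.** *Fix $\kappa>0$, and suppose that a closed itinerary exists for some $\varepsilon_0\in(0,1/12)$. Let $\eta>|v_-(0)|$, with $v_-$ evaluated at $\varepsilon_0$. Then for every sufficiently large $g$ there is an $m>0$ for which (2) has a running solution with $|v|<\eta$.*

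*Proof.* Keep $E_0$ fixed, and let $(\varepsilon,p_0)$ vary over a closed rectangle around the given values. Take the rectangle so small that no $E_i$ vanishes on it and $|v_-(0)|<\eta$ throughout. If the itinerary has $n_+$ steps $F$ and $n_-$ steps $B$, then $N=n_+-n_-$ and

$$p_j-p_0=\kappa(n_-\tau_--n_+\tau_+),\qquad E_j-E_0=2\pi Np_0+c(\varepsilon),\tag{23}$$

with $c$ continuous. The first expression depends only on $\varepsilon$ and is strictly increasing. It therefore has strictly opposite signs on the two sides where $\varepsilon$ is constant. After narrowing the range of $\varepsilon$, the second has strictly opposite signs on the two sides where $p_0$ is constant.

Consider the solution of (2) with $m=g/\varepsilon$ that starts at $\delta=-\pi$ with $v>0$ and $(E,p)=(E_0,p_0)$. We show that it follows the itinerary. All estimates below are uniform over the rectangle.

For large $g$, as long as $|E|\le\sqrt g$, the last equation of (20) keeps $w$ in a compact subset of $(0,\frac32)$. While the total distance travelled by $\delta$ is at most $2\pi j$, the first two equations then bound $|E|$ and $|p|$ by a constant $K$ independent of $g$. So $|E|$ does not reach $\sqrt g$ over this distance. Moreover $v-v_\pm(\delta)\to0$ uniformly as $g\to\infty$, with the sign given by the direction of motion.

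The set $\{1+\cos\delta\le2K/g\}$ consists of zones of width $O(g^{-1/2})$ around the barriers. Outside these zones $T\ge K$. A solution that leaves a zone therefore crosses the cell without stopping, and $(E,p)$ changes by $F$ or $B$ up to an error $o(1)$.

Suppose that the solution enters a zone with $E=E_i+o(1)$. Over a distance of twice the width of the zone, $E$ and $p$ change by $o(1)$. There are two cases.

- If $E_i>0$, then $T\ge E\ge E_i/2$, and the solution passes through the zone. The same applies in the initial zone.
- If $E_i<0$, then $g(1+\cos\delta)\ge-E\ge|E_i|/2$. The solution stays on its side of the barrier, with $g|\sin\delta|\ge\sqrt{g|E_i|/2}$. This term dominates $p-wv$ in (2), so $\dot v$ is bounded away from zero and points away from the barrier. The solution turns exactly once and leaves the zone.

By induction on the steps, the solution reaches $-\pi+2\pi N$ with $(E,p)=(E_j,p_j)+o(1)$. This first arrival is transversal, so the arrival values are continuous in $(\varepsilon,p_0)$.

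For large $g$, the true increments of $p$ and $E$ thus have the same boundary signs as (23). The Poincaré–Miranda theorem [12] states that two continuous functions on a rectangle with these signs have a common zero. At that zero $E$ and $p$, and hence $v$, return to their initial values, while $\delta$ gains $2\pi N$. Finally, $|v|\le|v_-(0)|+o(1)<\eta$. ∎

### B. Running Solutions

**Theorem 3.**

*(a) For every $\eta\in(0,1)$ there is a number $\kappa_\eta\in(0,1/\pi)$ with the following property. For each $\kappa>\kappa_\eta$ and all sufficiently large $g$, there is an $m>0$ for which (2) has a running solution with $|v|<\eta$.*

*(b) For each $\kappa>0$ and all sufficiently large $g$, there is an $m>0$ for which (2) has a running solution.*

*Proof.* By Lemma 4 it suffices to find closed itineraries. The first increment

$$d=E_1-E_0=2\pi p_0-\pi\kappa\tau_+-\beta_+$$

can be given any value by the choice of $p_0$.

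(a) For an integer $n\ge1$, choose $\varepsilon$ such that $n\tau_-=(n+1)\tau_+$. This $\varepsilon$ tends to zero as $n\to\infty$, so we can fix $n$ with $|v_-(0)|<\eta$. Put $\kappa_\eta=\beta/(\pi\alpha)$, which is smaller than $1/\pi$ by (21). For $\kappa>\kappa_\eta$ we have $0<\rho<\lambda$.

Take $E_0=\rho/2$ and $d=-n\rho$, and apply $F$ and $B$ alternately for $2n+1$ steps. By (22),

$$E_{2i}=\frac\rho2-i\lambda,\qquad E_{2i+1}=\frac\rho2-(n-i)\rho\qquad(0\le i\le n).$$

Thus $E_1,\dots,E_{2n}$ are negative and $E_{2n+1}=E_0$. Also $p_{2n+1}=p_0$ by the choice of $\varepsilon$. The itinerary is closed with $N=1$: the rotor oscillates $n$ times in a cell and then slips into the next.

(b) Fix an integer $N>3/(2\pi\kappa)$, and choose $\varepsilon$ such that $\tau_-=(N+1)\tau_+$. Then $\alpha=N\tau_+>4\pi N/3$. Since $\beta\le2\pi$, it follows that $\rho>0$.

Take $d=\beta/N-\pi\kappa\alpha$ and $E_0=-d-\rho/2$. Since $\rho\le-d<\lambda$, we have $0<E_0<\lambda$. The steps $F,B,F$ give

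$$E_1=-\frac\rho2<0,\qquad E_2=E_0-\lambda<0,\qquad E_3=\frac\rho2>0,$$

and $p_3=p_0+(N-1)\kappa\tau_+$.

Now apply $F$ another $N-1$ times, which returns $p$ to $p_0$. The increments of $E$ are $d+2\pi\kappa\tau_+i$ for $i=N-1,\dots,1$. Their sum is

$$(N-1)(d+\pi\kappa\alpha)=\beta-\frac\beta N=E_0-E_3.$$

Hence $E_{N+2}=E_0$. The increments decrease, so $E_3,\dots,E_{N+2}$ is a concave sequence with positive end values. All its terms are therefore positive, and the itinerary is closed. ∎

Theorems 1 and 3(a) answer our question, including the case of equality.

**Corollary 1.** *Fix $D_d,\omega^*,k>0$. The following are equivalent.*

1. *$k<D_d\omega^{*3}/\pi$.*
2. *There is an $\eta\in(0,1)$ such that, for all $J,\gamma>0$ and all $P_m$, every solution of (1) with $|\omega-\omega^*|\le\eta\omega^*$ for all $t\ge0$ converges.*

*When they hold, one can take $\eta=\frac18\big(1-\pi k/(D_d\omega^{*3})\big)$.*

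Theorem 3(b) shows that the band cannot be dropped from the second statement, however small the gain.

### C. Attracting Slip

Theorem 3 tunes the inertia to the line, and we do not claim that its solutions attract. At large gains, the subharmonic Melnikov method [13] does give attracting ones.

**Proposition 1.** *For every $\eta\in(0,1)$ there are $m,g,\kappa>0$ for which (2) has an orbitally asymptotically stable running solution with $|v|<\eta$.*

*Proof.* Introduce a new time $s$ by $dt=w\,ds$. Put $\kappa=m\nu^2$, $v=a\sin\phi$ and $p=m\nu a\cos\phi$. Then

$$\delta'=wv,\qquad a'=-\frac1m(g\sin\delta+wv)\sin\phi,\qquad\phi'=\nu+O(1/m).$$

The return map from $\phi=0$ to $\phi=2\pi$ is smooth in $1/m$ and has the form

$$\delta\mapsto\delta+\frac{\pi a^2}{\nu}+O(1/m),\qquad a\mapsto a+\frac{\Phi(a,\delta)}m+O(1/m^2).$$

For $a_0\in(0,\eta)$ and $\nu=a_0^2/2$, integration along the unperturbed solution gives

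$$\Phi(a_0,\delta)=-\frac1\nu\Big[\pi a_0+g\,\mathrm{Im}\big(e^{i\delta}C(2/a_0)\big)\Big],$$

where

$$C(x)=\int_0^{2\pi}\sin\phi\;e^{i[x(1-\cos\phi)+\phi-\frac12\sin2\phi]}\,d\phi.$$

The function $C$ is entire. Also $\mathrm{Im}\,C(0)>0$, because $\phi-\frac12\sin2\phi$ maps each of $(0,\pi)$ and $(\pi,2\pi)$ onto itself. We can therefore fix $a_0$ with $C(2/a_0)\ne0$, and then fix $g$ with $g|C(2/a_0)|>\pi a_0$.

Now $\Phi(a_0,\cdot)$ has a zero at which $\partial_\delta\Phi<0$. For large $m$, the implicit function theorem gives a nearby point at which $a$ returns and $\delta$ gains $2\pi$. Its multipliers are $1\pm ic\,m^{-1/2}+O(1/m)$ with $c>0$, so they form a complex conjugate pair.

By Liouville's formula their product is $\exp\big(-\frac1m\int(1+2v)\,ds\big)$, taken over one period. Since $p'=-\kappa v$, we have $\int v\,ds=0$. The product is thus less than one, and both multipliers lie inside the unit circle. ∎

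## V. Example

The simulations of [6] use $J\omega^*=0.2$, $D_d\omega^*=0.04$ and $\omega^*=120\pi$. The threshold of Corollary 1 is then $k=576\pi\approx1810$, corresponding to a reset time of $1/120$ s. The gain $k=1$ of [6] lies far below it.

Take $\eta=0.1$. Theorem 1 applies for all $k\le361$ and every line strength, whereas the function $U$ of Section III-D requires $\gamma<13.6$. For the same gains and $\gamma\le49$, Remark 2 guarantees convergence after connection at any phase angle.

## VI. Conclusion and Future Work

We have analyzed the passivity-based integral controller for the improved swing equation on an infinite bus. Solutions in a sufficiently narrow frequency band converge for all inertias and line strengths exactly when the reset time exceeds half a period of the grid. Below this gain threshold we also obtained an explicit region of attraction.

For a band of fixed relative half-width $\eta$, our results place the critical value of $\pi\kappa$ in $[1-8\eta,1)$, and its exact value remains open. So does the smallest gain at which slipping can attract. Time-varying loads and networks, in which each machine has its own drifting anchor, are natural next cases.
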